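\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{How Much Independence Does the Random Subset Sum Problem Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Lueker, the subset sums of $\mathcal{O}(\log(1/\eps))$ independent uniform variables on $[-1,1]$ approximate every point of that interval up to error $\eps$, with probability at least $1-\eps$.
We study how far the hypothesis of independence can be weakened.
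We construct $n$ uniform variables, $k$-wise independent, that never have more than $(Cn/k)^{5k}$ distinct subset sums in $[-2,2]$.
A sample of logarithmic size therefore needs $k=\Omega(\log(1/\eps))$, and we prove that this much independence is enough.
In two settings we determine the optimal sample size up to a constant factor, uniformly in $k$ and $\eps$.
If every $k\ge2$ of the variables are within a small fixed total variation distance $\eta>0$ of independent uniform ones, and success probability $1/2$ is required, it is $\Theta_\eta(k\,\eps^{-1/(k-1)})$.
If the variables are exactly $k$-wise independent, $k\ge3$ is odd, and success probability $1-\eps$ is required, it is $\Theta(k\,\eps^{-2/(k-1)})$.
\end{abstract}

\section{Introduction}

An instance of the \emph{Subset Sum Problem} consists of numbers $x=(x_1,\dots,x_n)$ and a target $z$, and the question is whether $z$ belongs to
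\[
  \Sigma(x)=\Bigl\{\sum_{i\in S}x_i : S\subseteq[n]\Bigr\}.
\]
In the \emph{Random Subset Sum Problem (RSSP)} the numbers are random and the target only has to be approximated.
Let us call $x$ \emph{$\eps$-complete} if every $z\in[-1,1]$ is within distance $\eps$ of $\Sigma(x)$.
The basic result on the RSSP is due to Lueker \cite{Lue98}, and we quote it in the form given in \cite{dC23}.

\begin{theorem}[Lueker, 1998]\label{thm:lueker}
There is a universal constant $C$ such that, for $\eps\in(0,1/3)$ and $n\ge C\log(1/\eps)$, a sequence of $n$ independent uniform variables on $[-1,1]$ is $\eps$-complete with probability at least $1-\eps$.
\end{theorem}

The theorem underlies the logarithmic bounds for the Strong Lottery Ticket Hypothesis \cite{PRN20}.
Da Cunha, d'Amore, Giroire, Lesfari, Natale and Viennot \cite{dC23} gave it an elementary proof.
They reveal the variables one at a time and show that each of them increases, in expectation, the volume of the set of approximated targets.
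There are now versions in higher dimension \cite{Bec22}, for subsets of prescribed size \cite{Nat24}, for discrete variables \cite{KN26}, and for algorithms that keep few partial sums \cite{CT26}.

The sample size in Theorem~\ref{thm:lueker} has the right order, since there are only $2^n$ subsets.
The hypothesis of independence is less well understood.
The proof in \cite{dC23} uses it at every step, by averaging over $X_{t+1}$ with $X_1,\dots,X_t$ held fixed.
Random weights, on the other hand, are often generated from a short seed, which determines all of them.
The usual model for this situation is limited independence, whose effect has been studied for hashing \cite{PT16}, Boolean functions \cite{BGP12} and discrepancy \cite{Suz26}.
We are not aware of earlier bounds for the RSSP in this model.

A \emph{sample} is a sequence $X=(X_1,\dots,X_n)$ of random variables with values in $[-1,1]$.
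For $2\le k\le n$, we say that it is \emph{$(k,\eta)$-uniform} if the joint law of any $k$ of its terms is within total variation distance $\eta$ of the uniform law on $[-1,1]^k$.
Thus $(k,0)$-uniform means uniform and $k$-wise independent.
Our first result is that such samples can have very few subset sums.

\begin{theorem}\label{thm:lower}
Let $2\le k\le n$.
\begin{enumerate}
\item[(a)] There is a $(k,0)$-uniform sample of size $n$ for which, in every outcome,
\[
  \#\bigl(\Sigma(X)\cap[-2,2]\bigr)\le\min\bigl\{(Cn/k)^{5k},\,(2n)^{2k}\bigr\},
\]
where $C$ is a universal constant.
\item[(b)] For every $\eta\in(0,1)$ there is a $(k,\eta)$-uniform sample of size $n$ for which, in every outcome,
\[
  \#\bigl(\Sigma(X)\cap[-2,2]\bigr)\le(C_\eta n/k)^{k-1},
\]
where $C_\eta$ depends only on $\eta$.
\end{enumerate}
\end{theorem}

An $\eps$-complete sequence has at least $1/\eps$ subset sums in $[-2,2]$.
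Suppose, then, that every $(k,0)$-uniform sample of size $n\le K\log(1/\eps)$ is $\eps$-complete with positive probability.
By part~(a), the ratio $u=k/\log(1/\eps)$ satisfies $5u\log(CK/u)\ge1$, so it is bounded below in terms of $K$.
That is, \emph{a logarithmic sample size requires a constant fraction of full independence}.
The second result shows that the exponent in part~(b) is the correct one.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for $2\le k\le n$, $\eta\ge0$ and $\eps\in(0,1/3)$, every $(k,\eta)$-uniform sample $X$ of size $n$ satisfies
\[
  \Pr[X\text{ is not $\eps$-complete}]\le\frac1\eps\Bigl(\frac{Ck}{n}\Bigr)^{k-1}+C\Bigl(\eta+\frac1n\Bigr).
\]
If $\eta=0$, the last summand can be replaced by $(Ck/n)^{\lfloor k/2\rfloor}$.
\end{theorem}

Let $N(k,\eta,\eps,\delta)$ be the least $n\ge k$ for which every $(k,\eta)$-uniform sample of size $n$ is $\eps$-complete with probability at least $1-\delta$.
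All larger sizes then have the same property.

\begin{corollary}\label{cor:main}
There are universal constants $c,C,\eta_0>0$ such that the following hold for all $k\ge2$ and $\eps\in(0,1/3)$.
\begin{enumerate}
\item[(i)] For $0<\eta\le\eta_0$ and some $c_\eta>0$ depending only on $\eta$,
\[
  c_\eta\,k\,\eps^{-1/(k-1)}\le N(k,\eta,\eps,1/2)\le C\,k\,\eps^{-1/(k-1)}.
\]
\item[(ii)] $c\,k\,\eps^{-1/\lfloor k/2\rfloor}\le N(k,0,\eps,\eps)\le C\,k\,\eps^{-2/(k-1)}$. The two sides have the same order when $k$ is odd.
\item[(iii)] For $1/2\le\delta<1$, we have $c\max\{k\,\eps^{-1/(5k)},\,\eps^{-1/(2k)}\}\le N(k,0,\eps,\delta)\le C\,k\,\eps^{-1/(k-1)}$.
\end{enumerate}
\end{corollary}

Taking $k=\lceil\log(1/\eps)\rceil+1$ in (ii) recovers Theorem~\ref{thm:lueker}, now for $k$-wise independent variables.
The lower bound in (ii) comes from a result of Peled, Yadin and Yehudayoff \cite{PYY11} on the probability that all signs agree.
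That obstruction is a rare event and says nothing about constant failure probability, whereas the samples of Theorem~\ref{thm:lower} always fail.
We do not determine the exact exponent in (iii), nor in (ii) for even $k$, and we make no attempt to optimise constants.

Our constructions start from the classical use of linear forms to generate $k$-wise independent variables \cite{Jof74}.
They need integer vectors with many linearly independent subsets, which have been studied under a bound on the entries \cite{FNS19,KS19}.
Here it is the Euclidean length that matters, and it has to be bounded in terms of $n/k$ alone, so the vectors must be sparse.
To find them we adapt the column-exposure method that goes back to Koml\'os \cite{Kom67}, and we borrow heavy-tailed degrees from LT codes \cite{Lub02}.
The last unit in the exponent $k-1$ is gained by hiding a periodic structure of random spacing, an idea familiar from lattice cryptography \cite{Reg04}.

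For Theorem~\ref{thm:upper}, a direct second moment computation would be confined to subsets of size at most $k/2$, and there are too few of these.
We follow the volume instead, as in \cite{Lue98,dC23}.
Since the next variable may be a function of the previous ones, we fix the whole sample first and then reveal it in a random order.
The main step is a condition on a $k$-tuple which forces it to enlarge \emph{every} set of approximated targets, no matter how that set depends on the tuple.
It combines the subadditivity used by Erd\H{o}s and Heilbronn \cite{EH64} with Fourier level sets in the manner of Hal\'asz \cite{Hal77}.
The final passage from positive density to a full interval follows the scheme of Conlon, Fox and Pham \cite{CFP21}, through continuous analogues of lemmas of Lev \cite{Lev10} and Graham \cite{Gra64}.

\section{Our argument}

Sections~\ref{sec:exact} and~\ref{sec:almost} contain the two constructions.
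Sections~\ref{sec:growth} and~\ref{sec:interval} prepare the upper bound and can be read independently of them.
The upper bound and the corollary are proved in Section~\ref{sec:together}.

\subsection{Preliminaries}

We write $|A|$ for Lebesgue measure, $\|a\|_2$ for Euclidean length, and $\|t\|$ for the distance from $t\in\R$ to the nearest integer.
Logarithms are natural.

In both constructions a subset sum of the sample is determined, up to a few possibilities, by a subset sum of integer vectors.
The first lemma counts the latter.

\begin{lemma}\label{lem:count}
If $a_1,\dots,a_n\in\Z^r$ and $\sum_i\|a_i\|_2\le S$, then the $a_i$ have at most $\bigl(e(1+S/r)\bigr)^r$ distinct subset sums.
\end{lemma}
\begin{proof}
As $v$ ranges over the distinct subset sums, the cubes $v+[0,1)^r$ are disjoint.
They lie in the Minkowski sum of the segments $[0,b]$, where $b$ runs through the $a_i$ and the standard basis vectors $e_1,\dots,e_r$.
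The volume of such a sum of segments is the sum of $|\det|$ over all choices of $r$ of the generators \cite{She74}.
By Hadamard's inequality, this is at most the $r$th elementary symmetric function of their lengths, hence at most $(S+r)^r/r!$.
Finally, $r!\ge(r/e)^r$.
\end{proof}

\subsection{Few sums under exact independence}\label{sec:exact}

Dense vectors in dimension $2k$ have length at least of order $\sqrt k$, which would cost a factor $k^{k}$ in Lemma~\ref{lem:count}.
The next lemma avoids this loss.

\begin{lemma}\label{lem:sparse}
Let $2\le k\le n$ and $M=\lceil200n/k\rceil$.
There are $a_1,\dots,a_n\in\Z^{2k}$, any $k$ of which are linearly independent, with $\sum_i\|a_i\|_2\le6nM^{3/2}$.
\end{lemma}
\begin{proof}
Put $L=n/k$ and $\gamma=\min\{1,M/k\}$.
Form a $2n\times2k$ matrix with independent entries, each equal to $0$ with probability $1-\gamma$ and otherwise uniform on $[M]$.
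A \emph{circuit} is a minimal linearly dependent set of rows.
For $1\le s\le k$, let $E_s$ be the expected number of circuits of size $s$.

Fix $s$ rows and consider the $s\times2k$ submatrix they form.
If they are a circuit, then some $s-1$ of its columns are linearly independent.
These columns determine, up to a scalar, a vector $y\in\R^s$ which has no zero entry and is orthogonal to all columns.
Each of the $s-1$ columns is nonzero and orthogonal to $y$, so it has at least two nonzero entries.
For one column this has probability at most $\min\{1,\gamma s\}^2$.
Given those columns, each of the other $2k-s+1\ge k$ is orthogonal to $y$ with probability at most
\[
  \theta_s=(1-\gamma)^s+\frac{1-(1-\gamma)^s}{M},
\]
as one sees by conditioning on its support and on all but one of its nonzero entries.
Therefore
\[
  E_s\le\binom{2n}{s}\binom{2k}{s-1}\min\{1,\gamma s\}^{2(s-1)}\,\theta_s^{\,k}.
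\]

Suppose first that $\gamma=1$ or $\gamma s\ge\log M$.
Then $\theta_s\le2/M$, and
\[
  E_s\le(2eL)^k\,4^k\,(2/M)^k\le(16e/200)^k\le4^{-k}.
\]
These values of $s$ contribute at most $k4^{-k}\le n/8$.

Otherwise $\gamma=M/k$, and $v=e^{-\gamma s/2}$ satisfies $v>M^{-1/2}\ge2/M$.
Hence
\[
  \theta_s\le v^2+\frac{(1-v)(1+v)}{M}\le v^2+(1-v)v=v,
\]
so that $\theta_s^{\,k}\le e^{-Ms/2}$.
For $s\ge2$ we also have
\[
  \binom{2n}{s-1}\binom{2k}{s-1}(\gamma s)^{2(s-1)}
  \le\Bigl(\frac{4e^2nk\gamma^2s^2}{(s-1)^2}\Bigr)^{s-1}
  \le(16e^2LM^2)^{s-1}\le M^{3(s-1)}.
\]
Since $\binom{2n}{s}\le2n\binom{2n}{s-1}$, we get $E_s\le2n(M^3e^{-M/2})^s$, and this also holds for $s=1$.
As $M\ge200$, these values of $s$ contribute at most $n/8$ as well.

The expected length of a row is at most $(2k\gamma M^2)^{1/2}\le\sqrt2\,M^{3/2}$.
By Markov's inequality, some outcome has at most $n$ circuits of size at most $k$, and total row length at most $6nM^{3/2}$.
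Delete a row from each of these circuits, and keep $n$ of the remaining rows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $a_1,\dots,a_n\in\Z^r$ be any vectors of which every $k$ are linearly independent.
Take $Y$ uniform on $[0,2)^r$, and let $X_i\in[-1,1)$ be congruent to $\langle a_i,Y\rangle$ modulo $2$.
If $l\in\Z^n$ is nonzero and has at most $k$ nonzero entries, then $\sum_jl_ja_j\ne0$, so $\E\exp(\pi\mathrm{i}\sum_jl_jX_j)=0$.
By uniqueness of Fourier coefficients, $X$ is $(k,0)$-uniform.

Once $Y$ is fixed, $\sum_{i\in S}a_i$ determines $\sum_{i\in S}X_i$ modulo $2$, and a residue class has at most three points in $[-2,2]$.
With the vectors of Lemma~\ref{lem:sparse}, Lemma~\ref{lem:count} bounds the number of sums in $[-2,2]$ by
\[
  3\bigl(e(1+3M^{3/2}n/k)\bigr)^{2k}\le(Cn/k)^{5k}.
\]
Alternatively, take a prime $p\in[n,2n]$, and let $a_i$ be $(1,i,\dots,i^{k-1})$ with its entries reduced to $\{0,\dots,p-1\}$.
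Any $k$ of these vectors have a determinant that is nonzero modulo $p$.
Each coordinate of a subset sum takes at most $2n^2$ values, which gives the bound $3(2n^2)^k\le(2n)^{2k}$.
We use whichever sample has the smaller bound.
\end{proof}

\subsection{Few sums under approximate independence}\label{sec:almost}

When an error $\eta$ is allowed, it is enough that a typical set of vectors be linearly independent.
This can be achieved with no spare dimension and with bounded expected length.

\begin{lemma}\label{lem:span}
For every $\eta\in(0,1)$ there is $K_\eta$ with the following property.
For every $r\ge1$ there is a random vector $a\in\Z^r$ such that $\E\|a\|_2\le K_\eta$ and $r$ independent copies of $a$ are linearly independent with probability at least $1-\eta$.
\end{lemma}
\begin{proof}
Fix an odd prime $p\ge1+3/\eta$ and an integer $D\ge1$, to be chosen in terms of $p$.
Let $G$ be a random positive integer with $\Pr[G\ge t]=t^{-2/3}$ for $t=1,2,\dots$, and put
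\[
  d=2DG,\qquad a=\sum_{l=1}^{d}c_l\,e_{j_l}.
\]
Here $j_l$ is uniform on $[r]$, $c_l$ is uniform on $\{\pm1,\dots,\pm(p-1)/2\}$, and all choices are independent.
We have $\E[\|a\|_2^2\mid d]\le p^2d$ and $\E\sqrt G<\infty$, so $\E\|a\|_2$ is bounded in terms of $p$ and $D$.

For $y\in\F_p^r$, let $w$ be its proportion of nonzero entries, and put $\beta=1-wp/(p-1)$.
Every nontrivial additive character of $\F_p$ has mean $\beta$ at $c_ly_{j_l}$.
Hence
\[
  P(y):=\Pr[\langle a,y\rangle\equiv0\bmod p]=\frac{1+(p-1)\E\beta^d}{p}.
\]
We claim that $\sum_{y\ne0}P(y)^r\le3$.
Choose $w_0\in(0,1/2]$, depending only on $p$, so that
\[
  \log(ep/w)-w^{-1/3}/6\le-\log2\qquad\text{for all }0<w\le w_0.
\]

If $0<w\le w_0$, then $0\le\beta\le1-w$.
With probability at least $w^{2/3}/2$ we have $G\ge1/w$, and in that case $\beta^d\le1/2$.
So $1-\E\beta^d\ge w^{2/3}/4$, and $P(y)\le1-w^{2/3}/6$.
There are at most $(ep/w)^s$ vectors with $s=wr$ nonzero entries, and they contribute at most $(ep/w)^s\exp(-sw^{-1/3}/6)\le2^{-s}$.
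The total over this range is at most $1$.

If $w>w_0$, then $|\beta|\le1-w_0$.
We choose $D$ so that $p(1-w_0)^{2D-2}\le1/4$, which gives $P(y)^r\le p^{-r}e^{r\beta^2/4}$.
This range therefore contributes at most the mean of $e^{r\beta^2/4}$ over a uniform $y\in\F_p^r$.
For such $y$, the variable $r\beta$ is a sum of $r$ independent centred variables with values in $[-1,1]$, so $\E e^{tr\beta}\le e^{rt^2/2}$ for all real $t$.
With an independent standard Gaussian $\Gamma$, it follows that
\[
  \E e^{r\beta^2/4}=\E e^{\Gamma\beta\sqrt{r/2}}\le\E e^{\Gamma^2/4}=\sqrt2.
\]
This proves the claim.

If $r$ copies of $a$ are linearly dependent, their determinant vanishes modulo $p$, so at least $p-1$ nonzero vectors $y$ are orthogonal to all of them.
By the claim and Markov's inequality, this has probability at most $3/(p-1)\le\eta$.
\end{proof}

We use the lemma in dimension $k-1$.
Any $k$ variables will then be confined to a family of parallel hyperplanes, and a random dilation will smear those hyperplanes over the cube.

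\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Put $W=\lceil64/\eta^2\rceil$ and $H=\lceil4kW/\eta\rceil$.
We make the following independent choices:
\begin{itemize}
\item $a_1,\dots,a_n\in\Z^{k-1}$, each distributed as in Lemma~\ref{lem:span} with parameter $\eta/4$;
\item $Y$ uniform on $[0,1)^{k-1}$, and $T$ uniform on $[H,H+W]$;
\item $B_1,\dots,B_n$, each uniform on $\{-H,\dots,H-1\}$.
\end{itemize}
Let $U_i$ be the fractional part of $\langle a_i,Y\rangle$, and set
\[
  Z_i=B_i+U_i,\qquad X_i=Z_i/T\in[-1,1].
\]

We first examine the law of $k$ of the variables, say those with indices $1,\dots,k$.
With probability at least $1-\eta/4$, the vectors $a_1,\dots,a_k$ span $\R^{k-1}$.
Condition on such values of these vectors.
The integer relations among them are the multiples of one primitive vector $\omega\in\Z^k$.
Comparing Fourier coefficients shows that $(U_1,\dots,U_k)$ has the Haar distribution on the subgroup $\{u\in(\R/\Z)^k:\langle\omega,u\rangle=0\}$.
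The hyperplanes $\langle\omega,z\rangle\in\Z$ are $1/\|\omega\|_2$ apart.
Thus the law of $(Z_1,\dots,Z_k)$ is $(2H)^{-k}/\|\omega\|_2$ times surface measure on the part of these hyperplanes inside $[-H,H)^k$.

Let $Q$ be the cube $\{x\in\R^k:\|x\|_\infty<H/(H+W)\}$, and let $E\subseteq Q$ be a Borel set.
Define $\phi(s)$ as the surface measure of $E\cap\{\langle\omega,x\rangle=s\}$, divided by $\|\omega\|_2$.
Since $TE\subseteq(-H,H)^k$ and $T\ge H$,
\[
  \Pr[(X_1,\dots,X_k)\in E\mid T]=\frac{T^{k-1}}{(2H)^k}\sum_{j\in\Z}\phi(j/T)\ge\frac{1}{2^kT}\sum_{j\ne0}\phi(j/T).
\]
We average over $T$ and substitute $s=j/T$ in the $j$th term.
For $s\ne0$, at least $W|s|-1$ integers $j$ satisfy $j/s\in[H,H+W]$.
Hence
\begin{align*}
  \Pr[(X_1,\dots,X_k)\in E]
  &\ge2^{-k}\int_\R\phi(s)\,\frac{\#\{j:j/s\in[H,H+W]\}}{W|s|}\diff s\\
  &\ge2^{-k}\int_E\Bigl(1-\frac1{W|\langle\omega,x\rangle|}\Bigr)_{+}\diff x.
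\end{align*}
Under the uniform law on $[-1,1]^k$, the complement of $Q$ has probability at most $kW/H$.
The event $|\langle\omega,x\rangle|\le W^{-1/2}$ has probability at most $W^{-1/2}$, because $\omega$ has a nonzero integer entry.
Elsewhere the last integrand is at least $1-W^{-1/2}$.
So the conditional law is within distance $kW/H+2W^{-1/2}\le\eta/2$ of uniform, and $X$ is $(k,3\eta/4)$-uniform.

Now condition on the event $\sum_i\|a_i\|_2\le4K_{\eta/4}\,n/\eta$.
It has probability at least $1-\eta/4$, so the conditioned sample is $(k,\eta)$-uniform.
In every outcome, $T\sum_{i\in S}X_i$ is congruent to $\langle\sum_{i\in S}a_i,Y\rangle$ modulo $1$.
A residue class has at most $4(H+W)+1$ points in $[-2T,2T]$.
By Lemma~\ref{lem:count}, the number of subset sums in $[-2,2]$ is at most
\[
  \bigl(4(H+W)+1\bigr)\Bigl(e+\frac{4eK_{\eta/4}\,n}{\eta(k-1)}\Bigr)^{k-1}.
\]
The first factor is $\mathcal{O}_\eta(k)$, and $k\le2^{k-1}$, so the product is at most $(C_\eta n/k)^{k-1}$.
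\end{proof}

\subsection{Growth of the volume}\label{sec:growth}

We turn to the upper bound, with $k\ge2$ and $\eps\in(0,1/3)$ fixed.
The targets approximated by a sequence $x$ form the set
\[
  A(x)=\Sigma(x)+[-\eps,\eps],
\]
and appending a term $x'$ replaces $A$ by $A\cup(A+x')$.
We measure the volume $|A|$ on the whole line.
This matters: the volume has to reach the order of $n$, and that is why the exponent is $k-1$ and not $k$.

A tuple can fail to enlarge $A$ when $A$ is nearly periodic and the entries of the tuple are close to periods.
To quantify this, for $y\in[-1,1]^k$ and $s>0$ we define
\[
  R_y(s)=\Bigl\{\xi\in[-2/\eps,2/\eps]:\ \frac1k\sum_{j=1}^k\|\xi y_j\|^{1/2}\le s^{1/2}\Bigr\}.
\]

\begin{lemma}\label{lem:step}
Let $A$ be a nonempty finite union of compact intervals, each of length at least $2\eps$.
If $|A|\cdot|R_y(s)|\le1/4$, then
\[
  \frac1k\sum_{j=1}^k|(A+y_j)\setminus A|\ge\frac{s}{16}\,|A|.
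\]
\end{lemma}
\begin{proof}
Let $\nu$ be the measure with density $|A|^{-1}\bigl|\int_Ae^{-2\pi\mathrm{i}\xi z}\diff z\bigr|^2$.
By Plancherel's theorem it is a probability measure, and
\begin{equation}\label{eq:g}
  g(t):=\frac{|(A+t)\setminus A|}{|A|}=\int(1-\cos2\pi\xi t)\diff\nu(\xi).
\end{equation}
The density is at most $|A|$, so $\nu(R_y(s))\le1/4$.

Since $A$ has at most $|A|/(2\eps)$ components, $g(t)\le t/(2\eps)$ for $t\ge0$.
Averaging \eqref{eq:g} over $t\in[0,\eps/2]$ gives
\[
  \int\Bigl(1-\frac{\sin\pi\eps\xi}{\pi\eps\xi}\Bigr)\diff\nu(\xi)\le\frac18.
\]
The integrand is nonnegative, and it exceeds $1/2$ when $|\xi|>2/\eps$.
So those frequencies have mass at most $1/4$.
Consequently, the inequality in the definition of $R_y(s)$ fails on a set of mass at least $1/2$, and
\begin{equation}\label{eq:low}
  \frac1k\sum_{j=1}^k\int\|\xi y_j\|^{1/2}\diff\nu(\xi)\ge\frac{\sqrt s}{2}.
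\end{equation}

We now bound the same integrals from above.
Let $u>0$ and $M=\lceil1/u\rceil$.
Whenever $\|\theta\|\ge u$,
\[
  \frac1M\sum_{l=0}^{M-1}\cos2\pi l\theta\le\frac1{M|\sin\pi\theta|}\le\frac1{2M\|\theta\|}\le\frac12.
\]
The definition of $g$ shows that $g(t+t')\le g(t)+g(t')$.
Together with \eqref{eq:g}, this yields
\[
  \frac12\,\nu\{\xi:\|\xi t\|\ge u\}\le\frac1M\sum_{l=0}^{M-1}g(lt)\le\frac{M-1}{2}\,g(t)\le\frac{g(t)}{2u}.
\]
Therefore
\[
  \int\|\xi t\|^{1/2}\diff\nu(\xi)\le\int_0^\infty\min\{1,g(t)/u^2\}\diff u=2\sqrt{g(t)}.
\]
Inserting this in \eqref{eq:low} and applying the Cauchy--Schwarz inequality gives $\frac1k\sum_jg(y_j)\ge s/16$.
\end{proof}

The set $R_y(s)$ depends on only $k$ numbers, so limited independence is enough to control it.
Given $\Lambda>0$, put
\[
  \rho(s)=s\max\{1,(\Lambda s)^k\}.
\]
We call $y$ \emph{resonant} if $\bigl|R_y(s)\setminus[-\frac12,\frac12]\bigr|>\rho(s)$ for some $s$ of the form $2^j/\Lambda$ with $j\in\Z$.

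\begin{lemma}\label{lem:resonant}
A uniform point of $[-1,1]^k$ is resonant with probability at most $12(8e)^k/(\eps\Lambda^{k-1})$.
\end{lemma}
\begin{proof}
Let $y$ be uniform and $|\xi|\ge1/2$.
Each $\xi y_j$ is uniform on an interval of length at least $1$, so $\|\xi y_j\|$ has density at most $4$.
Hence
\[
  \E\exp\bigl(-\sqrt{\|\xi y_j\|/s}\,\bigr)\le4\int_0^\infty e^{-\sqrt{u/s}}\diff u=8s.
\]
By Markov's inequality and independence, $\Pr[\xi\in R_y(s)]\le(8es)^k$.
So the expected measure of $R_y(s)\setminus[-\frac12,\frac12]$ is at most $4(8es)^k/\eps$.
Another application of Markov's inequality, with a union bound over $j$, bounds the probability of resonance by
\[
  \frac{4(8e)^k}{\eps\Lambda^{k-1}}\Bigl(\sum_{j\le0}2^{j(k-1)}+\sum_{j>0}2^{-j}\Bigr)\le\frac{12(8e)^k}{\eps\Lambda^{k-1}}.\qedhere
\]
\end{proof}

The next lemma concerns a fixed sequence.
Its proof converts the growth given by Lemma~\ref{lem:step}, whose rate varies with the volume, into a constant gain per step for a suitable potential.

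\begin{lemma}\label{lem:volume}
Let $m\ge2k$, $\Lambda=m/(1600k)$ and $x\in[-1,1]^m$.
Suppose that at least $2m/3$ terms satisfy $|x_i|\ge1/4$, and that at most a sixth of the ordered $k$-tuples of terms with distinct indices are resonant.
Then $A(x)$ meets some closed interval of length $1$ in a set of measure at least $10^{-6}$.
\end{lemma}
\begin{proof}
Call a tuple $y$ \emph{good} if it is not resonant and at least half of its entries satisfy $|y_j|\ge1/4$.
In a random tuple of terms with distinct indices, the expected proportion of entries with $|y_j|<1/4$ is at most $1/3$.
This proportion exceeds $1/2$ with probability at most $2/3$, so the tuple is good with probability at least $1/6$.

Let $y$ be good.
For $|\xi|\le1/2$ we have $\frac1k\sum_j\|\xi y_j\|^{1/2}\ge\sqrt{|\xi|}/4$, so such a $\xi$ can belong to $R_y(s)$ only if $|\xi|\le16s$.
Thus
\[
  |R_y(s)|\le32s+\rho(s)\le33\rho(s)\qquad\text{for all }s=2^j/\Lambda.
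\]
For $a>0$, let $\sigma(a)$ be the solution of $132a\,\rho(\sigma(a))=1$.
It is a decreasing function of $a$.
If $A$ is as in Lemma~\ref{lem:step} and $|A|=a$, we may apply that lemma with $s=2^j/\Lambda\in(\sigma(a)/2,\sigma(a)]$, obtaining
\begin{equation}\label{eq:growth}
  \frac1k\sum_{j=1}^k|(A+y_j)\setminus A|\ge\frac{a\,\sigma(a)}{32}.
\end{equation}

Writing $b=132a$, we have $\sigma(a)=\Lambda^{-1}(\Lambda/b)^{1/(k+1)}$ for $b\le\Lambda$, and $\sigma(a)=1/b$ for $b\ge\Lambda$.
Define
\[
  \Phi(a)=
  \begin{cases}
    (k+1)\Lambda\,(b/\Lambda)^{1/(k+1)} & \text{if }b\le\Lambda,\\
    k\Lambda+b & \text{if }b\ge\Lambda.
  \end{cases}
\]
Then $\Phi'(a)=1/(a\sigma(a))$.
The function $\Phi$ is positive, increasing and concave, and $\Phi(a)\le k\Lambda+132a$ for all $a>0$.
On $[a,2a]$ its derivative is at least $1/(2a\sigma(a))$.
Since $|A\cup(A+y_j)|\le2a$, inequality \eqref{eq:growth} gives
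\begin{equation}\label{eq:potential}
  \frac1k\sum_{j=1}^k\Bigl(\Phi\bigl(|A\cup(A+y_j)|\bigr)-\Phi(|A|)\Bigr)\ge\frac1{64}.
\end{equation}
This holds for every good $y$ and every such $A$.
For an arbitrary $y$, the left-hand side is nonnegative.

Now list the terms of $x$ in a uniformly random order $x'_1,\dots,x'_m$, and let $A_t=A(x'_1,\dots,x'_t)$.
Fix $0\le t\le m-k$.
The pairs $(A_t,x'_{t+j})$, for $1\le j\le k$, all have the same distribution.
So $\E[\Phi(|A_{t+1}|)-\Phi(|A_t|)]$ is the expectation of the left-hand side of \eqref{eq:potential} with $A=A_t$ and $y=(x'_{t+1},\dots,x'_{t+k})$.
This tuple is good with probability at least $1/6$, and hence the expected increment is at least $1/384$.

There are at least $m/2$ such values of $t$, and $A_m=A(x)$ whatever the order.
We conclude that
\[
  \frac m{768}\le\Phi(|A(x)|)\le\frac m{1600}+132\,|A(x)|,
\]
so $|A(x)|\ge m/211200$.
The set $A(x)$ has diameter at most $m+1$, so it can be covered by $2m$ intervals of length $1$.
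One of them contains measure at least $1/422400$.
\end{proof}

\subsection{From positive volume to an interval}\label{sec:interval}

A bounded number of sets like the one just found add up to a whole interval.
We use Raikov's inequality \cite{Rai39}: nonempty compact subsets $K,K'$ of a circle group with Haar probability measure $\mu$ satisfy $\mu(K+K')\ge\min\{1,\mu(K)+\mu(K')\}$.

\begin{lemma}\label{lem:interval}
Let $h\ge1$ be an integer and $q=4h(h+1)$.
If $K_1,\dots,K_q\subseteq\R$ are compact sets of diameter at most $1$ and measure at least $1/h$, then $K_1+\dots+K_q$ contains a closed interval of length $1$.
\end{lemma}
\begin{proof}
Translate the sets so that $\min K_i=0$, and let $d_i=\max K_i\in[1/h,1]$.
Order the first $q/2$ sets by increasing $d_i$, and write $S_j=K_1+\dots+K_j$.

Let $h\le j<q/2$ and $d=d_{j+1}$.
In the circle $\R/d\Z$, the images of $K_1,\dots,K_j$ each have normalised measure at least $1/h$.
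By Raikov's inequality the image of $S_j$ has full measure, and being compact it is the whole circle.
In every coset of $d\Z$, adding $d$ to the largest point of $S_j$ gives a point of $S_{j+1}\setminus S_j$.
As $S_j\subseteq S_{j+1}$, it follows that $|S_{j+1}|\ge|S_j|+d_{j+1}$.

Thus $S=S_{q/2}$ misses measure at most $h$ from the interval $[0,\ell]$, where $\ell=d_1+\dots+d_{q/2}\ge2h+2$.
The sum $S'$ of the other $q/2$ sets likewise misses measure at most $h$ from $[0,2h+2]$.
For $z\in[2h+1,2h+2]$, both $S$ and $z-S'$ occupy measure at least $z-h>z/2$ in $[0,z]$.
They must intersect, so $z\in S+S'$.
\end{proof}

\subsection{Putting everything together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $h=10^6$ and $q=4h(h+1)$.
We may assume that $n\ge48qk$, since otherwise the claimed bounds exceed $1$ once $C\ge48q$.
Set $m=\lfloor n/(24q)\rfloor$, so that $m\ge n/(48q)$ and $m\ge2k$.
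Fix $q$ disjoint groups of $m$ indices each.
We use Section~\ref{sec:growth} with $\eps/q$ in place of $\eps$, and with $\Lambda=m/(1600k)$.

Call a sequence \emph{balanced} if at least a third of its terms lie in $[1/4,1]$ and at least a third lie in $[-1,-1/4]$.
We claim that $X$ is $\eps$-complete whenever both of the following hold:
\begin{enumerate}
\item[(1)] in each group, at most a sixth of the $k$-tuples are resonant;
\item[(2)] each group is balanced, and so is the whole sample.
\end{enumerate}
Indeed, Lemma~\ref{lem:volume} then gives for each group a compact set, of diameter at most $1$ and measure at least $1/h$, all of whose points are within $\eps/q$ of a subset sum of that group.
By Lemma~\ref{lem:interval}, the subset sums of the union of the groups approximate, up to error $\eps$, every point of some interval of length $1$.
This interval lies in $[-t-1,t+1]$, where $t=qm\le n/24$.

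Suppose that an interval $[\alpha,\beta]$ of length at least $1$ is approximated, and that we add an unused term $x\in[-1,1]$.
Then all of $[\alpha+\min\{x,0\},\,\beta+\max\{x,0\}]$ is approximated.
By (2), the positive terms outside the groups add up to at least $(n/3-t)/4\ge7n/96\ge t+2$.
In the same way, the negative ones add up to at most $-t-2$.
After all of them have been added, the interval contains $[-1,1]$, which proves the claim.

It remains to estimate the probabilities.
By Lemma~\ref{lem:resonant}, a given $k$-tuple of variables is resonant with probability at most $\eta+12q(8e)^k/(\eps\Lambda^{k-1})$.
Markov's inequality and a union bound over the groups show that (1) fails with probability at most
\[
  6q\eta+\frac{72q^2(8e)^k}{\eps\Lambda^{k-1}}\le6q\eta+\frac1\eps\Bigl(\frac{Ck}{n}\Bigr)^{k-1}.
\]

For (2), consider $m'\ge m$ of the variables and one of the two intervals.
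Let $\zeta_i$ be the indicator that $X_i$ lies in that interval, minus $3/8$.
If fewer than a third of the variables lie there, then $|\sum_i\zeta_i|>m'/24$.
Since $\E\zeta_i\zeta_j\le2\eta$ for $i\ne j$, the second moment bounds the probability of this by $576(1/m'+2\eta)$.
If $\eta=0$, put $l=\lfloor k/2\rfloor$.
The $2l$th moment of $\sum_i\zeta_i$ is then the same as for independent variables.
By convexity it is at most that of a sum of $m'$ random signs, which is at most $(2lm')^l$.
So in this case the probability is at most $(576k/m')^l$.
Summing over the $2(q+1)$ events, and using $m'\ge n/(48q)$, gives both forms of the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $C_0$ be the constant of Theorem~\ref{thm:upper}, and put $\eta_0=1/(4C_0)$.
For $\eta\le\eta_0$ and $n\ge8C_0k\eps^{-1/(k-1)}$, the failure probability is at most $1/8+1/4+1/8$.
This gives the upper bounds in (i) and (iii).
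For $\eta=0$ and $n\ge2C_0k\eps^{-2/(k-1)}$, both terms in the second form of the theorem are at most $\eps/2$, because $\lfloor k/2\rfloor\ge(k-1)/2$.
This gives the upper bound in (ii).

The lower bounds in (i) and (iii) follow from Theorem~\ref{thm:lower}, since a sequence with fewer than $1/\eps$ subset sums in $[-2,2]$ is not $\eps$-complete.

For the lower bound in (ii), we use the following consequence of \cite[Corollary~1.2(3) and Claim~4.2]{PYY11}.
There is $c_0\in(0,1)$ such that, for even $k$ with $2\le k\le c_0n$, some $n$ unbiased $k$-wise independent signs are all positive with probability at least $(c_0k/n)^{k/2}$.
For odd $k$, take such signs for $k-1$ and multiply them all by one independent unbiased sign.
The result is $k$-wise independent.
In either case, all signs are positive with probability at least $(c_0k/(4n))^{\lfloor k/2\rfloor}$.

Multiplying the signs by independent uniform variables on $[0,1]$ gives a $(k,0)$-uniform sample.
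When all signs are positive, it does not approximate the target $-1$.
Apply this with $n=\max\{N,\lceil k/c_0\rceil\}$, where $N=N(k,0,\eps,\eps)$.
The failure probability at this size is at most $\eps$, so $n\ge(c_0/4)\,k\,\eps^{-1/\lfloor k/2\rfloor}$.
Since $N\ge k$, we also have $n\le2N/c_0$, and the lower bound follows.
\end{proof}

\end{document}
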